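# Attraction and Avoidance Detection from Movement Streams: Near-Tight Memory Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tracking devices deliver locations in time order, whereas a permutation test shuffles them. Li et al. use such a test to measure attraction and avoidance between two trajectories of length $n$. They estimate its significance value within $\epsilon$ using $O(n/\epsilon^2)$ distance evaluations, with both trajectories in memory.

We determine how far these costs can be reduced, for $n^{-1/2}\ln^3 n\le\epsilon\le 1/80$ and constant success probability. In general metric spaces, the number of evaluations is already optimal. Even for objects moving at bounded speed on a line, one pass over the data needs $\Omega(n)$ bits of memory, and $p$ passes need $\Omega(\sqrt n/(p\epsilon))$ bits. A single algorithm shows that these bounds are nearly tight: in any metric space, two passes, $O(\sqrt n/\epsilon)$ words and $O(n/\epsilon^2)$ evaluations suffice. Up to logarithmic factors in $n$ and in the largest weight, its memory bound extends to meeting frequencies with nonnegative integer weights.

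## 1. INTRODUCTION

Long movement records are now collected for animals, vehicles and people, and a basic use of them is to decide whether two objects seek or shun each other. Li, Ding, Wu, Lei, Kays and Crofoot [11] count the timestamps at which the objects are close, and rank this count among the counts obtained by shuffling one trajectory. They prove that the resulting *significance value* is #P-hard to compute. Their algorithm ApproxCount estimates it from $O(1/\epsilon^2)$ shuffles.

Each shuffle takes up to $n$ distance evaluations and needs random access to a whole trajectory. Two questions follow. Can fewer distances be evaluated? And can the test be run while scanning the record, without holding it in memory? The next example shows what a small summary must preserve.

EXAMPLE 1. *Two animals each divide their time equally among $\sqrt n$ feeding sites, and they meet $\sqrt n/2$ times. If they share $q$ sites, a shuffle produces $q$ meetings on average, with standard deviation $O(n^{1/4})$. The test reports significant attraction when $q=\sqrt n/2-20n^{1/4}$, and significant avoidance when $q=\sqrt n/2+20n^{1/4}$. A vanishing fraction of the territory decides the verdict.*

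We turn this example into a lower bound and show that no input is much harder. The second task is the more difficult one. When meetings are rare, the shuffled count is far from normal, so estimating its mean and variance is not enough. We instead approximate its characteristic function by a quotient of products, which can be accumulated one timestamp at a time.

The contributions, for $\epsilon$ in the range given in the abstract, are as follows.

- In general metric spaces, ApproxCount evaluates the optimal number of distances up to a constant factor (Theorem 1).
- On a line, one pass needs $\Omega(n)$ bits, and $p$ passes need $\Omega(\sqrt n/(p\epsilon))$ bits (Theorems 2 and 3).
- Two passes and $O(\sqrt n/\epsilon)$ words suffice, with $O(n/\epsilon^2)$ evaluations (Theorem 5). For a constant number of passes and $O(\log n)$-bit locations, this memory is optimal within a factor $O(\log n)$.
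- The memory bound extends, with a factor $O(\log(nW)\log^2 n)$, to integer weights in $[0,W]$ (Theorem 6). Weighted meeting frequencies were proposed as future work in [11].

Section 2 defines the problem, and Section 3 proves the lower bounds. Section 4 derives the product formula, and Section 5 gives the algorithm. Sections 6–8 contain related work, discussion and the conclusion.

## 2. THE SIGNIFICANCE VALUE OF A STREAM

### 2.1 Preliminaries

Throughout, $n$ exceeds a sufficiently large absolute constant, and all implied constants are absolute.

Let $R=r_1\cdots r_n$ and $S=s_1\cdots s_n$ be trajectories. Let $\tau(r,s)$ be 1 if $r$ and $s$ are within distance $d$, and 0 otherwise. In the *weighted* case, $\tau$ is any given function with values in $\{0,\dots,W\}$. Unless stated otherwise we consider the unweighted case, with $W=1$. Put $A_{ij}=\tau(r_i,s_j)$.

DEFINITION 2.1 (Significance Value [11]). *Let $f=\sum_iA_{ii}$ be the meeting frequency, and let $X=\sum_iA_{i\sigma(i)}$ for a uniformly random permutation $\sigma$. The significance value of attraction is*
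$$\mathrm{sig}=\Pr[X<f]+\tfrac12\Pr[X=f]=\tfrac12+\tfrac12\,\mathrm E\,\mathrm{sgn}(f-X).$$
*The significance value of avoidance is $1-\mathrm{sig}$.*

LEMMA 1. *If the 0–1 matrix $A$ has $\mu n$ ones, then $\mathrm EX=\mu$ and $\mathrm{Var}\,X\le3\mu$.*

PROOF. The permutation uses a given cell with probability $1/n$, and two given cells with probability at most $1/(n(n-1))$. Hence $\mathrm{Var}\,X\le\mu+\mu^2/(n-1)$, and $\mu\le n$. □

Let $M=nW+1$ and $T=\{\pi k/M: 0<k<M,\ k\text{ odd}\}$. For $t\in T$, put
$$\nu(t)=\frac{\cot(t/2)}M,\qquad \chi(t)=\mathrm E\,e^{\mathrm it(X-f)}.$$
Since $\nu(\pi k/M)\le1/k$, the total mass $L=\sum_t\nu(t)$ is $O(\log M)$. Its first term gives $L\ge1/2$.

LEMMA 2. *For any $W$, $\ \mathrm{sig}=\frac12-\sum_{t\in T}\nu(t)\,\mathrm{Im}\,\chi(t)$.*

PROOF. The sum $\sum_{y=1}^{M-1}\sin(\pi ky/M)$ equals $\cot(\pi k/2M)$ for odd $k$, and 0 for even $k$. Inverting the discrete sine transform gives $\mathrm{sgn}(y)=2\sum_t\nu(t)\sin(ty)$ for integers $|y|<M$. Take $y=f-X$. □

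### 2.2 Problem Definition

PROBLEM 1. *Given $n$, $\epsilon$, and passes over the stream $(r_1,s_1),\dots,(r_n,s_n)$, output a number within $\epsilon$ of $\mathrm{sig}$.*

Algorithms must succeed with probability at least $2/3$ on every input, unless another probability is specified. A *word* holds one location or $O(\log M)$ bits.

The guarantee in [11] is relative error $\epsilon$ for whichever significance value is at least $1/2$. This is equivalent to additive error, up to a factor of two.

## 3. HARDNESS OF ESTIMATING SIGNIFICANCE VALUE

### 3.1 Distance Evaluations

For failure probability $\delta$, ApproxCount makes $O(n\epsilon^{-2}\log(1/\delta))$ evaluations. No pruning rule can lower this order in the worst case.

THEOREM 1. *Let $\delta\le1/3$ and $C\sqrt{\ln(1/\delta)/n}\le\epsilon\le1/80$, where $C$ is a sufficiently large constant. Suppose an algorithm accesses locations only by evaluating distances, and estimates $\mathrm{sig}$ within $\epsilon$ with probability $1-\delta$ in every metric space. Then it makes $\Omega(n\epsilon^{-2}\log(1/\delta))$ evaluations in the worst case.*

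PROOF. Let $A$ have zero diagonal and independent off-diagonal entries, each equal to 1 with probability $\theta/n$. Take $2n$ distinct locations. Put $r_i$ and $s_j$ at distance 1 if $A_{ij}=1$, and put all other pairs at distance 2. This is a metric. With $d=1$, we have $f=0$ and
$$\mathrm E_A\,\mathrm{sig}=\tfrac12\,\mathrm E_\sigma(1-\theta/n)^{n-\mathrm{fix}(\sigma)},$$
where $\mathrm{fix}$ counts fixed points. For $1\le\theta\le2$, the derivative in $\theta$ is at most $-\frac12(1-1/n)(1-2/n)^{n-1}\le-1/16$. So the means for $\theta=1$ and $\theta=1+80\epsilon$ differ by at least $5\epsilon$.

Changing one entry changes $\mathrm{sig}$ by at most $1/(2n)$. The martingale that exposes the entries therefore has increments at most $1/n$ in modulus and total conditional variance at most $1/n$. By Freedman's inequality [5], $\mathrm{sig}$ deviates from its mean by more than $\epsilon$ with probability at most $2e^{-\epsilon^2n/3}\le\delta/4$.

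The algorithm thus distinguishes the two values of $\theta$ with error at most $5\delta/4\le5/12$. Its two transcript distributions must have Kullback–Leibler divergence $\Omega(\log(1/\delta))$. By the chain rule, each evaluation contributes only $O(\epsilon^2/n)$. □

### 3.2 Memory for One Pass

Call an input *simple* if its locations are integers of magnitude $O(n)$, each object moves at most 4 units per timestamp, and $d=1/2$. The objects then meet exactly when their locations coincide.

THEOREM 2. *Distinguishing $\mathrm{sig}>0.99$ from $\mathrm{sig}<0.01$ in one pass needs $\Omega(n)$ bits, even on simple inputs.*

PROOF. In the Index problem, Alice has $x\in\{0,1\}^\ell$, and Bob has $j$ and must output $x_j$. A one-way randomized protocol needs $\Omega(\ell)$ bits [10].

Let $\ell=\lfloor(n/2-1)/1001\rfloor$. Both objects are at 0 at the first timestamp. In Alice's part of the stream, $S$ stays at $-1$, while $R$ spends 1000 timestamps at $3k+x_k$ for each $k=1,\dots,\ell$. In Bob's part, $R$ stays at $3\ell+3$. Meanwhile $S$ steps through $2,5,\dots,3j-1$ and then stays at $3j+1$, for at least $n/2$ timestamps.

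Here $f=1$. If $x_j=0$, then $A$ has a single one, and $\mathrm{sig}=1-1/(2n)$. If $x_j=1$, then $\mu\ge500$, and Lemma 1 gives $\mathrm{sig}\le3\mu/(\mu-1)^2<0.01$. So the memory state after Alice's part serves as her message. □

### 3.3 Memory for Several Passes

THEOREM 3. *On simple inputs, an algorithm making $p$ passes needs*

*(i) $\Omega(\sqrt n/p)$ bits to distinguish $\mathrm{sig}>0.99$ from $\mathrm{sig}<0.01$;*

*(ii) $\Omega(\sqrt n/(p\epsilon))$ bits to estimate $\mathrm{sig}$ within $\epsilon$, for $n^{-1/2}\le\epsilon\le1/4$.*

PROOF. Let $\ell\ge16$ be an even square, and let $q_\pm=\ell/2\pm\sqrt\ell$. In the Gap-Hamming problem, Alice and Bob hold $x,y\in\{0,1\}^\ell$ that agree in $q$ positions. They must distinguish $q\le q_-$ from $q\ge q_+$. This needs $\Omega(\ell)$ bits of randomized communication, with any number of rounds [4].

Put $b=\lfloor n/(4\ell)\rfloor$, and fix an integer $f\in[0,b]$. The stream has four parts.

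1. The first part has $2b$ timestamps. $R$ is at 0 at times $1,\dots,b$, and otherwise at $-1$. $S$ is at 0 at times $b-f+1,\dots,2b-f$, and otherwise at $-2$.
2. For $k=1,\dots,\ell$, $R$ spends $b$ timestamps at $2k-1+x_k$, while $S$ stays at $-2$.
3. For $k=1,\dots,\ell$, $S$ spends $b$ timestamps at $2k-1+y_k$, while $R$ stays at $2\ell+1$.
4. For the remaining time, $R$ is at $2\ell+1$ and $S$ is at $2\ell+2$.

Alice knows the first two parts and Bob knows the others. They can simulate $p$ passes by exchanging fewer than $2p$ memory states.

The meeting frequency is $f$. Whatever $f$ is, the ones of $A$ form $q+1$ blocks of size $b\times b$, on disjoint rows and columns. So $\mathrm{sig}$ is a function $F_f(q)$. Nesting the blocks shows that it is nonincreasing in $q$.

Let $X_-\le X_+$ be the shuffled frequencies for nested matrices with $q=q_-$ and $q=q_+$, under the same permutation. Their means are $\mu_\pm=(q_\pm+1)b^2/n$. Since $1/8\le\ell b/n\le1/4$,
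$$\frac b{32}\le\mu_\pm\le\frac b4,\qquad \mathrm{Var}\,X_\pm\le b,\qquad \frac{\sqrt n}{12\ell}\le\theta:=\frac{\mu_+-\mu_-}{\sqrt b}\le\frac{\sqrt n}{4\ell}.$$

For (i), take the largest even square $\ell\le\sqrt n/1200$, so that $\theta\ge100$. Let $f$ be an integer nearest to $(\mu_-+\mu_+)/2$. Chebyshev's inequality gives $F_f(q_-)>0.99$ and $F_f(q_+)<0.01$.

For (ii), put $c=10^{-6}$. If $\epsilon>2c$, the claim follows from (i). Otherwise take the largest even square $\ell\le c\sqrt n/\epsilon$. Then $\epsilon/(12c)\le\theta\le1$ and $b\ge1/(8c)$.

Let $\mathcal W$ be the set of integers within $10\sqrt b$ of $\mu_-$. It lies in $[0,b]$ and has at most $21\sqrt b$ elements. For integers $u\le v$, the numbers $\frac12[\mathrm{sgn}(f-u)-\mathrm{sgn}(f-v)]$ are nonnegative. When $u,v\in\mathcal W$, their sum over $f\in\mathcal W$ is $v-u$. Therefore
$$\sum_{f\in\mathcal W}\big(F_f(q_-)-F_f(q_+)\big)\ge\mathrm E\big[(X_+-X_-)\,\mathbf 1\{X_-,X_+\in\mathcal W\}\big].$$

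The difference $X_+-X_-$ is a sum of indicators of events $\sigma(i)=j$. A uniform permutation conditioned on such an event is obtained from an unconditioned one by at most one transposition. This changes each of $X_\pm$ by at most 2. The conditional probability that $X_-,X_+\in\mathcal W$ is therefore at least
$$\Pr\big[\,|X_\pm-\mu_\pm|\le5\sqrt b\text{ for both signs}\,\big]\ge\tfrac12.$$
The sum is thus at least $\theta\sqrt b/2$. Some $f$, independent of $x$ and $y$, has $F_f(q_-)-F_f(q_+)\ge\theta/42>2\epsilon$. With this $f$, an estimate of $\mathrm{sig}$ solves Gap-Hamming. □

## 4. A PRODUCT FORMULA FOR THE BACKGROUND MODEL

In this section, $z$ is an $n\times n$ complex matrix whose entries have modulus 1. We approximate
$$P(z)=\mathrm E_\sigma\prod_iz_{i\sigma(i)}\qquad\text{by}\qquad\psi(z)=\frac{\prod_ia_i\prod_jb_j}{m^n}.$$
Here $a_i$, $b_j$ and $m$ are the row means, column means and overall mean of $z$.

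Put $w_{ij}=z_{ij}-1$, and let $\alpha_i,\beta_j,\omega$ be the corresponding means of $w$. All norms are Euclidean. Define
$$D=n\omega,\qquad V=\|w\|^2/n,\qquad U=n\,\mathrm E\,|z_{ij}z_{i'j'}-z_{ij'}z_{i'j}|^2,$$
where the four indices are independent and uniform. Note that $V=-2\,\mathrm{Re}\,D$, and that $\|\alpha\|^2$, $\|\beta\|^2$ and $n|\omega|^2$ are each at most $V$.

### 4.1 Decay of the Characteristic Function

The first lemma is of a known type; see Roos [15]. We include a short proof.

LEMMA 3. $|P(z)|\le e^{-U/128}$.

PROOF. For $Q=(i,i',j,j')$, put $h(Q)=|z_{ij}z_{i'j'}-z_{ij'}z_{i'j}|^2/8\le1/2$. It vanishes if $i=i'$ or $j=j'$. Let $J(z)=\sum_Qh(Q)=n^3U/8$. We prove $|P(z)|\le\exp(-J(z)/(16n^3))$ for matrices of every order, by induction. For orders 0 and 1, we have $J=0$ and $|P|\le1$.

Choose $Q$ uniformly subject to $i\ne i'$ and $j\ne j'$, and let $z-Q$ be the complementary minor. Then
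$$P(z)=\mathrm E\big[\tfrac12(z_{ij}z_{i'j'}+z_{ij'}z_{i'j})\,P(z-Q)\big].$$
The first factor has modulus $\sqrt{1-2h}\le1-h$.

Put $Y=(J(z)-J(z-Q))/n^3$, so that $0\le Y\le4$. A given quadruple loses a row or column with probability at most $8/n$, so $\mathrm EY\le8\,\mathrm Eh$. By induction,
$$|P(z)|\,e^{J(z)/(16n^3)}\le\mathrm E\big[(1-h)e^{Y/16}\big]\le\mathrm E[1-h+Y/8]\le1.\qquad\square$$

### 4.2 Matrices with Light Rows and Columns

The *load* of row $i$ is $\lambda_i=\frac1n\sum_j|w_{ij}|$. Column loads $\lambda'_j$ are defined likewise. We have $\|\lambda\|^2,\|\lambda'\|^2\le V$. Put $\gamma(x)=(1+x)e^{-x}$ and
$$\psi_0(z)=e^D\prod_i\gamma(\alpha_i)\prod_j\gamma(\beta_j).$$
Since $\sum_i\alpha_i=\sum_j\beta_j=D$, we have $\psi=\psi_0/\gamma(\omega)^n$. Error terms in exponents below may be complex.

LEMMA 4. *Suppose all loads are at most $1/16$, and $V,|D|\le H$ with $1\le H\le n^{0.3}$. Then $P(z)=\psi_0(z)e^{O(\rho)}$, where $\rho=H^{3/2}/\sqrt n$.*

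PROOF. Let $Z(x)$ be the sum, over all matchings of $K_{n,n}$, of the product of the edge weights $y_{ij}=xw_{ij}/n$. Let $G$ have density $u^ne^{-u}/n!$ on $u>0$. A given matching of size $k$ lies in $\sigma$ with probability $(n-k)!/n!=\mathrm EG^{-k}$. Hence
$$P(z)=\mathrm E\,Z(n/G).$$

Fix $0\le x\le2$. For an induced subgraph $F$, let $Z_F$ be its matching sum, and put $p_F(v)=Z_{F-v}/Z_F$. Splitting on the partner of $v$ gives the recursion of Heilmann and Lieb [8]:
$$p_F(v)=\Big(1+\sum_uy_{vu}\,p_{F-v}(u)\Big)^{-1}.$$
Since $\sum_u|y_{vu}|\le1/8$, induction on $F$ shows that $Z_F\ne0$ and $|p_F(v)|\le2$. Consequently $|p_F(v)-1|$ is at most a constant times the load of $v$.

Substituting this back, with $F=K_{n,n}$, gives
$$p_F(i)=\frac1{1+x\alpha_i}+O\Big(\frac1n\sum_{j'}|w_{ij'}|\lambda'_{j'}\Big),$$
$$p_{F-i}(j)=\frac1{1+x\beta_j}+O\Big(\frac1n\sum_{i'}|w_{i'j}|\lambda_{i'}+\frac{|w_{ij}|}n\Big).$$
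We also have $Z'/Z=\frac1n\sum_{ij}w_{ij}\,p_F(i)\,p_{F-i}(j)$. For $|u|,|v|\le1/8$,
$$\frac1{(1+u)(1+v)}=\frac1{1+u}+\frac1{1+v}-1+O(|uv|).$$
Combining these identities,
$$\frac{Z'(x)}{Z(x)}=\sum_i\frac{\alpha_i}{1+x\alpha_i}+\sum_j\frac{\beta_j}{1+x\beta_j}-D+O\Big(\frac1n\sum_{ij}|w_{ij}|\lambda_i\lambda'_j+\frac Vn\Big).$$
By Cauchy–Schwarz, the first error term is at most $\|w\|\|\lambda\|\|\lambda'\|/n\le\rho$. Integrating from 0 gives $Z(x)=e^{\Phi(x)+O(\rho)}$, where
$$\Phi(x)=xD+\sum_i\log\gamma(x\alpha_i)+\sum_j\log\gamma(x\beta_j).$$
Here $e^{\Phi(1)}=\psi_0$ and $|\Phi'|=O(H)$ on $[0,2]$. In particular, $|\psi_0|\ge e^{-O(H)}$.

Put $Y=|G-n|/\sqrt n$. The moment generating function of $G$ gives $\mathrm Ee^Y=O(1)$. When $G\ge n/2$, we have $Z(n/G)=\psi_0e^{O(\rho(1+Y))}$. Since $\rho=o(1)$, this range contributes $O(\rho)$ to $\mathrm E|Z(n/G)/\psi_0-1|$.

When $G<n/2$, both 1 and $|Z(n/G)|$ are at most $(1+n/(16G))^n$. The expectation of this bound over that range is
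$$\frac1{n!}\int_0^{n/2}(u+n/16)^ne^{-u}\,du\le\frac n2\Big(\frac{9\sqrt e}{16}\Big)^n=e^{-\Omega(n)}.$$
This remains negligible after division by $|\psi_0|$. So $P/\psi_0=1+O(\rho)$. □

### 4.3 General Matrices

Without the bound on loads, a row mean can vanish. We therefore settle for an additive error.

THEOREM 4 (Product Formula). *If $V\le n^{1/4}$, then*
$$|P(z)-\psi(z)|=O\big((1+V)^{3/2}/\sqrt n\big).$$

PROOF. Multiplying $z$ by a constant of modulus 1 multiplies $P$ and $\psi$ by the same factor. Choose the constant so that $m>0$. This does not increase $V$, and it makes $D=-V/2$. Put $H=1+V$ and $\rho=H^{3/2}/\sqrt n$, and note that $H^2/n\le\rho$.

Call a row or column *heavy* if its load exceeds $1/32$, and *light* otherwise. There are $h=O(H)$ heavy rows and columns in total. Condition on $\sigma$ matching no heavy row to a heavy column. This changes $P$ by $O(H^2/n)$.

Reveal the partners of the heavy rows and columns. Let $\Pi$ be the product of the $h$ revealed entries, and let $z'$ be the remaining minor, of order $n-h$. The partners are within total variation distance $O(H^2/n)$ of independent uniform indices. Thus
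$$P(z)=\mathrm E[\Pi\,P(z')]+O(\rho),\qquad \mathrm E\,\Pi=\Pi_0+O(\rho),\tag{1}$$
where $\Pi_0=\prod_{\rm heavy}a_i\prod_{\rm heavy}b_j$. Write $\psi_0(z)=\Pi_0\psi_1$, with
$$\psi_1=e^{D_1}\prod_{\rm light}\gamma(\alpha_i)\prod_{\rm light}\gamma(\beta_j),\qquad D_1=D-\sum_{\rm heavy}\alpha_i-\sum_{\rm heavy}\beta_j.$$

We compare $\psi_0(z')$ with $\psi_1$. Let $\kappa$ be the total load of the partners. The row loads and the column loads each sum to at most $\sqrt{nV}$, so $\mathrm E\kappa=O(\rho)$. There are three differences.

- $nD_1$ is the sum of $w$ over light–light cells, minus its sum over heavy–heavy cells. Hence $D_1$ is within $\kappa+O(H^2/n)$ of $\frac1n\sum_{\rm minor}w_{ij}$. The latter quantity is $D+O(h)=O(H)$, so replacing its denominator by $n-h$ costs $O(H^2/n)$. Therefore $D(z')=D_1+O(\kappa+\rho)$ and $D(z')=O(H)$.
- The mean of a surviving row changes by $O(H/n)$. Since $(\log\gamma)'(x)=-x/(1+x)$, its value of $\log\gamma$ changes by $O((\lambda_i+H/n)H/n)$. These changes sum to $O(\rho)$, and the same holds for columns.
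- The partners' factors are absent from $\psi_0(z')$. Their logarithms sum to $O(\kappa)$.

The minor has loads at most $1/16$ and $V(z')\le2V$. Applying Lemma 4, with a constant multiple of $H$, gives
$$P(z')=\psi_1e^\zeta,\qquad \mathrm E|\zeta|=O(\rho).$$
Some outcome has $|\zeta|\le1$, and $|P(z')|\le1$ always. So $|\psi_1|\le e$, and in every outcome
$$|P(z')-\psi_1|\le\max(|P(z')|,|\psi_1|)\,|\zeta|\le e|\zeta|.$$
Now (1) gives $P(z)=\psi_0(z)+O(\rho)$. Finally, $|\psi_0|\le e$ and $\gamma(\omega)^n=e^{O(V^2/n)}$, so $\psi=\psi_0+O(\rho)$. □

## 5. A TWO-PASS ALGORITHM

### 5.1 Description of the Algorithm

Theorem 4 applies when $V$ is small, and Lemma 3 is useful when $U$ is large. A random *pivot* $(i_0,j_0)$ connects the two cases. Put
$$B_{ij}=A_{ij}-A_{ij_0}-A_{i_0j}+A_{i_0j_0},\qquad g=\sum_iB_{ii},\qquad z_{ij}=e^{\mathrm itB_{ij}}.$$
Shifting rows and columns by constants leaves $X-f$ unchanged, so $\chi(t)=e^{-\mathrm itg}P(z)$. Such shifts also leave $U$ unchanged. Comparing the definitions of $U$ and $V$ gives
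$$\mathrm E_{i_0,j_0}V=U.\tag{2}$$

Algorithm 1 estimates the means in $\psi(z)$ from stored locations. Each entry of $B$ that it uses costs four evaluations of $\tau$. Its parameters are $\eta\ge n^{-1/2}$ and
$$K=\lceil\sqrt n/\eta\rceil,\quad K'=\lceil\eta^{-2}\rceil,\quad N=\lceil100L^2/\epsilon^2\rceil,\quad V_0=12800\ln n.$$

> **StreamCount**
>
> 1. Draw frequencies $t_1,\dots,t_N$ independently from $\nu/L$. Draw independent uniform indices $i_0,j_0,I_1,\dots,I_K,J_1,\dots,J_K$.
> 2. *First pass.* Store $r_{i_0}$, $s_{j_0}$, and all $r_{I_p}$ and $s_{J_q}$. For each frequency, let $\hat m$ be the mean of the $K^2$ entries $z_{I_pJ_q}$.
> 3. *Second pass.* At timestamp $i$, draw $K'$ terms of $(J_q)$ and $K'$ terms of $(I_p)$, independently and with replacement. For each frequency, let $\hat a_i$ be the mean of row $i$ of $z$ over the drawn columns. Let $\hat b_i$ be the mean of column $i$ over the drawn rows. Keep only $g$ and the running sums and products of these means.
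> 4. For each frequency, put $\hat\psi=\prod_i(\hat a_i\hat b_i)/\hat m^n$ and $\hat D=\sum_i(\hat a_i+\hat b_i-\hat m-1)$.
> 5. If $-2\,\mathrm{Re}\,\hat D>V_0$ or $\hat m=0$, set $\hat\chi(t)=0$. Otherwise let $\hat\chi(t)$ be the point of the closed unit disk nearest to $e^{-\mathrm itg}\hat\psi$.
> 6. Output $\frac12-\frac LN\sum_l\mathrm{Im}\,\hat\chi(t_l)$.

Algorithm 1: Estimating the significance value in two passes.

For the analysis, the same random indices define $\hat\chi(t)$ at every $t\in T$.

### 5.2 Accuracy at One Frequency

The averages in steps 2 and 3 can be applied to any complex matrix $w$. They give $\hat\alpha,\hat\beta,\hat\omega$ and $\hat D=\sum\hat\alpha_i+\sum\hat\beta_j-n\hat\omega$. Define
$$\xi(w)^2=|\hat D-D|^2+\|\hat\alpha-\alpha\|^2+\|\hat\beta-\beta\|^2+n|\hat\omega-\omega|^2.$$
For fixed random choices, $\xi$ is a seminorm. Write $\tilde w_{ij}=w_{ij}-\alpha_i-\beta_j+\omega$.

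The quantity $\hat D$ is a subsampled form of the debiased estimator of Gopalan et al. [7], and the next lemma follows their variance calculation.

LEMMA 5. *For every fixed complex matrix $w$, $\ \mathrm E\,\xi(w)^2\le8\eta^2V$, where $V=\|w\|^2/n$.*

PROOF. Let $\bar\alpha_i$ and $\bar\beta_j$ be the averages over all $K$ stored columns or rows. Given the stored indices, the $2n$ errors $\hat\alpha_i-\bar\alpha_i$ and $\hat\beta_j-\bar\beta_j$ are independent and centered. Their unconditional second moments sum to at most $2V/K'$, so they contribute at most $4V/K'$ to $\mathrm E\xi^2$.

Each of $\|\bar\alpha-\alpha\|^2$ and $\|\bar\beta-\beta\|^2$ has mean at most $V/K$. The variables $\alpha_{I_p}-\omega$, $\beta_{J_q}-\omega$ and $\tilde w_{I_pJ_q}$ are pairwise orthogonal. Hence $n\,\mathrm E|\hat\omega-\omega|^2\le V/K$, and
$$\sum_i\bar\alpha_i+\sum_j\bar\beta_j-n\hat\omega-D=-\frac n{K^2}\sum_{p,q}\tilde w_{I_pJ_q}$$
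has second moment at most $nV/K^2$. Finally, $4/K'+3/K+n/K^2\le8\eta^2$. □

Call a frequency $t$ *good* if its matrix $w_{ij}=z_{ij}-1$ satisfies
$$V\le100U\qquad\text{and}\qquad\xi\le100\eta\sqrt V+1/n.$$
The term $1/n$ leaves room for rounding.

LEMMA 6. *There is a constant $\eta_0>0$ such that, for $\eta\le\eta_0$ and every good $t$,*
$$|\hat\chi(t)-\chi(t)|=O\big(\eta\sqrt U\,e^{-U/64}+n^{-1/2}\ln^{3/2}n\big).$$

PROOF. The number $-2\,\mathrm{Re}\,\hat D$ is within $2\xi\le\sqrt V+1$ of $V$. If it exceeds $V_0$, then $V\ge V_0/2$ and $U\ge64\ln n$. In that case $\hat\chi(t)=0$, and Lemma 3 gives $|\chi(t)|\le n^{-1/2}$.

Otherwise $V\le2V_0$, and $\hat m=1+o(1)$ is nonzero. Projection onto the disk cannot increase the error. By Theorem 4, it suffices to prove
$$|\hat\psi-\psi|=O(\xi e^{-U/64}).$$

Move $(a,b,m)$ linearly from the true means to their estimates as $u$ goes from 0 to 1. Let $\psi(u)$ be the resulting quotient. Let $\psi^{i}(u)$ and $\psi_{j}(u)$ be this quotient with the factor $a_i(u)$ or $b_j(u)$ omitted. Differentiating, and using $\psi^i=\psi-\alpha_i\psi^i$ and its column analogue, we get
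$$\begin{aligned}\frac{d\psi}{du}={}&\psi(u)\Big(\hat D-D+\frac{n\omega(u)(\hat\omega-\omega)}{m(u)}\Big)\\&-\sum_i\psi^i(u)\,\alpha_i(u)(\hat\alpha_i-\alpha_i)-\sum_j\psi_j(u)\,\beta_j(u)(\hat\beta_j-\beta_j).\end{aligned}$$
Let $\Psi$ be the largest modulus of any of $\psi(u),\psi^i(u),\psi_j(u)$ along the path. By Cauchy–Schwarz,
$$|\hat\psi-\psi|=O\big(\Psi\,\xi\,(1+\sqrt V)\big).\tag{3}$$

To bound $\Psi$, use $|a|\le e^{(|a|^2-1)/2}$. The right side is at least $e^{-1/2}$, so omitting one factor costs only a constant. Also $|m(u)|^2-1=O(V/n+\xi/\sqrt n)$. Expanding $n\ln|m(u)|$ therefore gives
$$\Psi\le\max_u\exp\big(\Gamma(u)/2+O(1+\xi^2)\big),$$
where
$$\begin{aligned}\Gamma(u)&=\sum_i(|a_i(u)|^2-1)+\sum_j(|b_j(u)|^2-1)-n(|m(u)|^2-1)\\&=2\,\mathrm{Re}\big(D+u(\hat D-D)\big)+\|\alpha(u)\|^2+\|\beta(u)\|^2-n|\omega(u)|^2.\end{aligned}$$
Orthogonality gives $\Gamma(0)=-\|\tilde w\|^2/n$. Moreover,
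$$\Gamma(u)-\Gamma(0)=O(\xi+\xi\sqrt V+\xi^2)=O(1+\eta V).$$

It remains to relate $\tilde w$ to $U$. We have
$$z_{ij}z_{i'j'}-z_{ij'}z_{i'j}=(\tilde w_{ij}+\tilde w_{i'j'}-\tilde w_{ij'}-\tilde w_{i'j})+(w_{ij}w_{i'j'}-w_{ij'}w_{i'j}).$$
The first bracket has mean square $4\|\tilde w\|^2/n^2$, and the second has mean square at most $4V^2/n^2$. Hence $\|\tilde w\|^2/n\ge U/8-V^2/n$.

Since $V\le100U$, a small enough $\eta_0$ gives $\Psi=O(e^{-U/32})$. Substituting in (3) completes the proof. □

### 5.3 Computing Significance Value

THEOREM 5. *Let $n^{-1/2}\ln^3n\le\epsilon\le1/4$. In any metric space, StreamCount with $\eta=c\epsilon$, for a sufficiently small constant $c$, solves the unweighted Problem 1. It uses two passes, $O(\sqrt n/\epsilon)$ words, $O(n/\epsilon^2)$ distance evaluations, and $O(n\epsilon^{-2}\log^2n)$ arithmetic and trigonometric operations.*

PROOF. For $v\in\{\pm1,\pm2\}$, let $E_v$ be the indicator matrix of $\{B_{ij}=v\}$, and put $\ell_v=\|E_v\|^2/n$. With $c_v=e^{\mathrm itv}-1$, and using (2),
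$$w=\sum_vc_vE_v,\qquad V=\sum_v|c_v|^2\ell_v,\qquad U=\sum_v|c_v|^2\,\mathrm E\ell_v.$$
By Markov's inequality and Lemma 5, with probability at least $0.92$ all four values of $v$ satisfy
$$\ell_v\le100\,\mathrm E\ell_v\qquad\text{and}\qquad\xi(E_v)^2\le800\eta^2\ell_v.$$
These conditions do not involve $t$. They imply $V\le100U$ and $\xi(w)\le2\sqrt{800}\,\eta\sqrt V$, so all frequencies are good at once.

Next we claim that $\sum_t\nu(t)\sqrt Ue^{-U/64}=O(1)$. The frequencies above $\pi/2$ have total mass at most 1. For $t=\pi k/M\le\pi/2$, we have $|tv|\le\pi$. Thus $U=\Theta(x^2k^2)$ for some $x\ge0$ independent of $k$. These frequencies contribute
$$O\Big(x\sum_{k\ge1}e^{-\Omega(x^2k^2)}\Big)=O(1).$$

By Lemma 6,
$$\sum_t\nu(t)\,|\hat\chi(t)-\chi(t)|=O\big(\eta+n^{-1/2}\ln^{5/2}n\big)\le\epsilon/3.$$
The frequencies are independent of the sampled indices, and $|\hat\chi|\le1$. By Chebyshev's inequality, sampling the frequencies adds more than $\epsilon/2$ to the error with probability at most $0.04$. Lemma 2 now proves correctness.

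Floating-point numbers of $O(\log M)$ bits suffice. Rounding amounts to perturbing each estimated mean by at most $M^{-3}$, which raises $\xi$ by less than $1/n$. Errors of this order in the cutoff, the phase and the distribution $\nu/L$ fit within the slack above.

The algorithm stores $O(K+N)=O(\sqrt n/\epsilon)$ words and evaluates $O(K^2+nK')=O(n/\epsilon^2)$ distances. Each mean is determined by a histogram of five values of $B$, so a timestamp takes $O(K'+N)$ operations. □

As usual, the median of $O(\log(1/\delta))$ parallel runs fails with probability at most $\delta$.

### 5.4 Weighted Meeting Frequency

Section 4 and Lemmas 5 and 6 place no restriction on the entries of $A$. This gives the following extension.

THEOREM 6. *For integer weights in $[0,W]$ and any $0<\epsilon\le1/4$, Problem 1 can be solved in two passes with $O(\sqrt n\,\epsilon^{-1}\log(nW)\log^2n)$ words.*

PROOF. Put $\eta=c\epsilon/L$ for a small constant $c$. If $\eta<n^{-1/2}\ln^2n$, the stated memory allows us to store the stream and sample permutations directly.

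Otherwise $N=O(\eta^{-2})=O(K)$. Run $O(\log n)$ copies of StreamCount in parallel, with common frequencies and independent indices. At each frequency, use the median of their values of $\mathrm{Im}\,\hat\chi$ in step 6.

By (2), Lemma 5 and Markov's inequality, a given frequency is good in a given copy with probability at least $0.98$. Apply Lemma 6, a Chernoff bound and a union bound. With probability $0.99$, all $N$ medians are within $O(\eta)$ of the true values. They contribute error $O(L\eta)\le\epsilon/3$.

Chebyshev's inequality, applied to the true values $\mathrm{Im}\,\chi(t_l)$, bounds the sampling error as before. The memory is $O(K\log n)$ words. □

## 6. RELATED WORK

The significance value and its Monte Carlo estimator are due to Li et al. [11]. On exact computation, Liu and Meng [12] recently proved that counting permutations with monotone interval restrictions is #P-complete. Our bounds concern approximation and need no complexity assumption. We know of no earlier bounds on the memory needed to estimate the significance value from a stream.

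The closest technical work is that of Gopalan, Meka, Raghavendra, Singhal and Wigderson [7]. They study the communication needed to estimate the mean of a function under a product distribution. Their debiasing idea is the source of the square-root saving in Lemma 5, and they also use Gap-Hamming for lower bounds. In our setting, their problem corresponds to the *expected* meeting frequency, which is a normalized join size. Join sizes were studied in small space by Alon et al. [1]. Liu and Zhang [13] prove multi-pass space bounds, some of order $\sqrt n$, for statistics of similarity graphs. The significance value is a tail probability over permutations, and the passage from means to this probability is supplied here by Theorems 3 and 4 and Lemma 6.

The variable $X$ is Hoeffding's permutation statistic [9]. Normal approximations to it are given by Bolthausen [3] and, through characteristic functions and double differences, by Roos [15]. They do not give a vanishing error when the variance of an integer statistic stays bounded. McCullagh [14] approximates permanents of doubly stochastic matrices by determinants. Lemma 4 combines two classical tools: integral representations of matching counts, as in Godsil [6], and ratio recursions for matching polynomials [2, 8].

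## 7. DISCUSSION

Two gaps remain. First, Theorem 5 counts words while Theorem 3 counts bits, which leaves a factor $O(\log n)$ on simple inputs. For $\epsilon<n^{-1/2}\ln^3n$ and a constant number of passes, Theorem 3 shows that storing everything is optimal up to polylogarithmic factors. Second, Theorem 1 uses a general metric, so geometry may allow faster algorithms in the plane.

Our results are asymptotic. The constants have not been optimized, and we report no experiments. We also take the background model of [11] as given, and do not address whether uniform shuffling suits a particular data set.

## 8. CONCLUSION

In the accuracy range studied here, the permutation method for attraction and avoidance already evaluates as few distances as general metrics allow. Its memory cannot be made sublinear in one pass. With a second pass, the memory falls to $O(\sqrt n/\epsilon)$ words at the same order of distance evaluations. For $O(\log n)$-bit locations, no constant number of passes improves on this by more than a logarithmic factor.
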